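# On the Diameter of Polyhedra and the Branch-Width of the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix. We show that the graph of the polyhedron $\{x : Ax=b,\ x\ge 0\}$ has diameter $n^{O(\log n/\log\log n)}$ when the column-matroid of $A$ has constant branch-width, and diameter $n^{o(\log n)}$ when the branch-width is $o(\log n)$. For these polyhedra this improves the order of the exponent in the bound $n^{O(\log n)}$ of Kalai and Kleitman, with no assumption on the size of the entries. The first bound also holds when all minors of the matroid have branch-width strongly sublinear in their corank. We do not obtain a polynomial bound for constant branch-width in general.

## 1 Introduction

For $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$, let
$$P(A,b)=\{x\in\mathbf R^n : Ax=b,\ x\ge 0\}.$$
We assume that $P(A,b)$ has dimension $d\ge 1$. Its *diameter* is the diameter of the graph formed by its vertices and bounded edges. In the worst case the simplex method needs at least this many pivots, whatever the pivot rule. The polynomial Hirsch conjecture asserts that the diameter is bounded by a polynomial in $n$. The following general bound is due to Kalai and Kleitman [10], in the form given by Todd [19]. All logarithms are to base 2.

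**Theorem 1 (Kalai and Kleitman; Todd).** *The diameter of $P(A,b)$ is at most $n^{\log d}$.*

Sukegawa [18] lowered the exponent by an additive term of order $\log\log d$.

Let $M(A)$ be the column-matroid of $A$. Cunningham and Geelen [5] asked which properties of $M(A)$ make integer programming over $P(A,b)$ easy. They gave a pseudopolynomial-time algorithm for non-negative integer matrices $A$ such that $M(A)$ has constant branch-width. We show that branch-width also controls the graph of $P(A,b)$. Our main theorem follows; Theorem 5 is a more general form.

**Theorem 2.** *If $M(A)$ has branch-width at most $k$, where $1\le k\le \frac1{16}\log n$, then the diameter of $P(A,b)$ is at most*
$$(4n^3)^{\,3+\log d/\log\left(\frac{\log n}{8k}\right)}.$$

Thus the diameter is $n^{O(\log n/\log\log n)}$ for constant $k$, and it is $n^{o(\log n)}$ for $k=o(\log n)$. Any family of polyhedra with diameter $n^{\Omega(\log n)}$ must therefore have branch-width $\Omega(\log n)$. If $k$ is constant and $d$ is polylogarithmic in $n$, the bound is polynomial. We know of no earlier bound for polyhedra of constant branch-width that improves the order of the exponent in Theorem 1.

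These polyhedra are far from trivial. They include the feasible regions of multi-period linear programs with a bounded number of equations per period, where each variable occurs in at most two consecutive periods. They also include the Klee–Minty cubes [11] and the fixed-dimensional counterexamples to the Hirsch conjecture of Santos [17]. Their subdeterminants are unrestricted, so the bounds of Dyer and Frieze [6] and of Bonifas et al. [2] do not help.

The proof needs much less than constant branch-width. For $k\ge1$ and $0<\varepsilon\le 1$, call a matroid *$(k,\varepsilon)$-narrow* if each of its minors of corank $j\ge1$ has branch-width at most $kj^{1-\varepsilon}$. A matroid of branch-width at most $k$ is $(k,1)$-narrow.

**Theorem 3.** *For fixed $k$ and $\varepsilon$, if $M(A)$ is $(k,\varepsilon)$-narrow, then the diameter of $P(A,b)$ is $n^{O(1+\log d/\log\log n)}$.*

In Section 6 we apply this to systems with two variables per inequality whose underlying graph is planar or, more generally, excludes a fixed minor.

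Cunningham and Geelen also proposed studying constraint matrices whose matroids have no $U_{2,l}$- or $U^*_{2,l}$-minor. For narrow matroids, the second exclusion lets us replace $n$ by $l$.

**Theorem 4.** *For each $k$ and $\varepsilon$ there is a constant $c$ with the following property. If $l\ge4$ and $M(A)$ is $(k,\varepsilon)$-narrow and has no $U^*_{2,l}$-minor, then the diameter of $P(A,b)$ is at most $l^{c}\,d^{\,c\log l/\log\log l}$.*

For constant $l$ this bound is polynomial. That special case is close to a theorem of Kalai [9], who proved a polynomial bound for polytopes in which each face has a number of facets linear in its dimension. The point of Theorem 4 is the slow growth of the exponent with $l$.

Like Kalai, we recurse on faces whose dimension is smaller by a definite factor. Walks in a sum of polyhedra were built from walks in the summands by Borgwardt, Grewe, and Lee [3,4], who treated series connections, parallel connections, and 2-sums. The new step here is to move many small summands at once along a common line segment, so that their costs add. Natura [15] has proved a polynomial bound on the circuit diameter of all polyhedra, but circuit walks need not follow edges.

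We have not been able to settle the following question.

*Problem 1.* Is the diameter of $P(A,b)$ bounded by a polynomial in $n$ whenever $M(A)$ has constant branch-width?

## 2 Branch-Width

We use the matroid terminology of Oxley [16]. Let $M$ be a matroid on $E$. The *nullity* of $X\subseteq E$ is $\nu(X)=|X|-r(X)$. We write $\nu(M)$ for $\nu(E)$, which is the corank of $M$. The connectivity function of $M$ is
$$\lambda_M(X)=r(X)+r(E-X)-r(M)+1.$$
For disjoint sets $Y,Z\subseteq E$ we have
$$0\ \le\ \nu(Y\cup Z)-\nu(Y)-\nu(Z)\ =\ \lambda_{M|(Y\cup Z)}(Y)-1\ \le\ \lambda_M(Y)-1. \tag{1}$$

Let $T$ be a tree whose leaves are the elements of $E$ and whose other vertices have degree three. Deleting an edge of $T$ divides $E$ into two sets, which are said to be *displayed* by $T$. The *branch-width* of $M$ is the least $w$ for which some such tree displays only sets $X$ with $\lambda_M(X)\le w$. (We take it to be 1 when $|E|\le1$.) Branch-width is invariant under duality and does not increase on taking minors.

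**Lemma 1.** *Let $N$ be a matroid with nullity $j\ge 8$ and branch-width $w\le j/8$. Then $E(N)$ has a partition $(Y,Z)$ such that $\lambda_N(Y)\le w$ and $\nu(Y),\nu(Z)\ge j/4$.*

*Proof.* Take a tree that attains the branch-width. The complement of a single element is displayed and has nullity at least $j-1$. So we can choose a minimal displayed set $Y$ with $\nu(Y)\ge j/4$.

Since $j/4\ge2$, the set $Y$ has at least two elements. It is therefore the disjoint union of two smaller displayed sets, each of nullity less than $j/4$. By (1), $\nu(Y)<j/2+w\le 5j/8$. Let $Z=E(N)-Y$. By (1) again, $\nu(Z)\ge j-\nu(Y)-w>j/4$. ∎

### Partitions into Sets of Small Nullity

The *loss* of a partition $(X_1,\dots,X_p)$ of $E$ is
$$\nu(M)-\sum_{i}\nu(X_i)=\sum_i r(X_i)-r(M).$$
The next lemma is proved by recursive separation, as for planar graphs in Lipton and Tarjan [14] and Frederickson [8].

**Lemma 2.** *Let $M$ be $(k,\varepsilon)$-narrow and let $h$ be a positive integer with $h^\varepsilon\ge 8k$. Then $E$ has a partition into sets of nullity at most $h$ whose loss is at most $\dfrac{4k}{\varepsilon h^{\varepsilon}}\,\nu(M)$.*

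*Proof.* Start with the partition into one part. Suppose that a part $X$ has nullity $j>h$. Then $j\ge 8$, and $M|X$ has branch-width at most $kj^{1-\varepsilon}\le j/8$. Split $X$ by applying Lemma 1 to $M|X$. By (1), each new part has nullity at most $3j/4$, and the loss increases by at most $kj^{1-\varepsilon}$. Continue until all parts have nullity at most $h$.

Say that a set $X$ that was split has *level* $i\ge0$ if
$$(4/3)^ih<\nu(X)\le(4/3)^{i+1}h.$$
Splitting a set of level $i$ produces no set of level $i$. So the sets of level $i$ are pairwise disjoint and, by (1), their nullities sum to at most $\nu(M)$. Hence they contribute at most $kh^{-\varepsilon}(3/4)^{i\varepsilon}\nu(M)$ to the loss. Since $(3/4)^\varepsilon\le 1-\varepsilon/4$, we have
$$\sum_{i\ge0}(3/4)^{i\varepsilon}\le 4/\varepsilon, \tag{2}$$
and the result follows. ∎

## 3 Faces and Independent Sets

Let $E=\{1,\dots,n\}$, $M=M(A)$, and $P=P(A,b)$. For $X\subseteq E$, let $A|X$ be the submatrix with columns in $X$, and let
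$$P_X=\{x\in P : \operatorname{supp}(x)\subseteq X\}.$$
This is a face of $P$ of dimension at most $\nu(X)$. Conversely, let $F$ be a non-empty face and let $X$ be the union of the supports of its points. Then $F=P_X$, its dimension is exactly $\nu(X)$, and it is a copy of $P(A|X,b)$.

Since $P$ contains no line, each non-empty face has a vertex. The support of a vertex is independent in $M$.

We use the following theorem of Larman [13]. For a version that covers unbounded polyhedra, see Eisenbrand et al. [7].

**Larman's bound.** *A pointed polyhedron of dimension $j\ge1$ with $f$ facets has diameter at most $2^{j-1}f$.*

### Following a Segment

Suppose that $P$ has dimension $\nu(M)$ and has $f$ facets. Then there is a set $E_0\subseteq E$ of size $f$ such that
$$P=\{x : Ax=b,\ x_e\ge 0\text{ for all } e\in E_0\}. \tag{3}$$
Fix vertices $u$ and $v$ of $P$, and let $z(t)=(1-t)u+tv$ for $0\le t\le 1$. For $X\subseteq E$, let
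$$b_X(t)=(A|X)\,(z(t)|X)$$
be the contribution of $X$ to the right-hand side at time $t$. A set $I\subseteq X$ *carries $X$ at time $t$* if $b_X(t)$ is a non-negative combination of the columns of $A|I$.

The algorithm in [5] tabulates all relevant contributions of a set $X$. We need only those on this one segment, and they are carried by few independent sets.

**Lemma 3.** *Let $X\subseteq E$ with $1\le\nu(X)\le h$. Then there are numbers $0=t_0<t_1<\dots<t_q=1$ and independent sets $I_1,\dots,I_q\subseteq X$ such that*

(a) *$I_a$ carries $X$ at each time in $[t_{a-1},t_a]$, for $1\le a\le q$, and*

(b) *$q+1\le 2^{h+2}\,|E_0\cap X|$.*

*Proof.* Let $f_X=|E_0\cap X|$. There is a non-zero vector in the kernel of $A$ with support in $X$. If $f_X=0$, then, by (3), $P$ contains a line in this direction. So $f_X\ge1$. Let
$$Q=\{(y,t)\in\mathbf R^X\times\mathbf R : (A|X)y=b_X(t),\ y\ge0,\ 0\le t\le 1\}.$$
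This is a pointed polyhedron of dimension at most $h+1$. It contains $(z(t)|X,t)$ for each $t\in[0,1]$.

The inequalities $y_e\ge0$ with $e\notin E_0$ can be dropped from this description. Indeed, if $(y,t)$ satisfies the remaining conditions, then the vector that agrees with $y$ on $X$ and with $z(t)$ on $E-X$ lies in $P$, by (3). So $Q$ has at most $f_X+2\le 3f_X$ facets.

By Larman's bound, $Q$ has a path with at most $3\cdot2^hf_X$ edges from a vertex with $t=0$ to a vertex with $t=1$. Let $0=t_0<\dots<t_q=1$ be the successive record values of $t$ along this path. Then $q\le 3\cdot 2^hf_X$, which gives (b).

The edge on which the path first reaches $t_a$ contains a point at each time in $[t_{a-1},t_a]$. Let $(y,t)$ be in the relative interior of this edge, and let $I_a=\operatorname{supp}(y)$. Every point of the edge has its $y$-support in $I_a$, which gives (a).

Suppose that $I_a$ is dependent. Then $(A|X)w=0$ for some $w\ne0$ with support in $I_a$. For small $\eta>0$, both of the points $(y\pm\eta w,t)$ lie in $Q$, and hence both lie on the edge. This is impossible, since $t$ is injective on the edge. ∎

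## 4 The Main Result

The following theorem implies Theorems 2 and 3.

**Theorem 5.** *Suppose that $M(A)$ is $(k,\varepsilon)$-narrow. Let $h$ be a positive integer such that*
$$\delta:=\frac{4k}{\varepsilon h^\varepsilon}\le\frac14 .$$
*Let $C\ge 1$ be such that each face of $P(A,b)$ of dimension $j\ge1$ has at most $Cj$ facets. Then the diameter of $P(A,b)$ is at most*
$$(4^hC)^{\,3+\log d/\log(1/(2\delta))}.$$

For real $j\ge0$, let $D_P(j)$ be the largest diameter of a face of $P$ of dimension at most $j$. The main step is the next lemma, which makes no assumption on the branch-width.

**Lemma 4.** *Suppose that $P$ has dimension $\nu(M)\ge1$ and has $f$ facets. Let $(X_1,\dots,X_p)$ be a partition of $E$ with loss $s$ into sets of nullity at most $h$. Then, for each positive integer $g$, the diameter of $P$ is at most*
$$\left\lceil 2^{h+2}f/g\right\rceil\cdot D_P(s+gh).$$

*Proof.* Let $u$ and $v$ be vertices of $P$, and use the notation of Section 3. For each part $X_i$ we maintain an independent *current set* that carries $X_i$ as $t$ increases from 0 to 1.

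If $X_i$ is independent, its current set is always $X_i$. Otherwise apply Lemma 3 to $X_i$, and put
$$I_0=\operatorname{supp}(u)\cap X_i\quad\text{and}\quad I_{q+1}=\operatorname{supp}(v)\cap X_i.$$
These two sets are independent, and they carry $X_i$ at times 0 and 1 respectively. The current set starts as $I_0$. For $0\le a\le q$, it *switches* from $I_a$ to $I_{a+1}$ at time $t_a$. Both sets carry $X_i$ at the time of the switch.

List the switches of all parts in order of non-decreasing time, breaking ties arbitrarily. By Lemma 3(b), their number $L$ satisfies
$$L\le\sum_i 2^{h+2}|E_0\cap X_i|=2^{h+2}f.$$
For $0\le a\le L$, let $U_a$ be the union of the current sets after the first $a$ switches. Then $u\in P_{U_0}$ and $v\in P_{U_L}$.

**Claim 1.** *Each face $P_{U_a}$ is non-empty.*

We may assume that $a\ge1$. Let $t$ be the time of switch number $a$. Immediately after this switch, each current set carries its part at time $t$. Since $\sum_i b_{X_i}(t)=Az(t)=b$, the corresponding non-negative combinations together form a point of $P_{U_a}$. This proves Claim 1.

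**Claim 2.** *If $V=U_a\cup U_{a+1}\cup\dots\cup U_{a'}$, where $0\le a'-a\le g$, then $\nu(V)\le s+gh$.*

At most $g$ parts switch between $U_a$ and $U_{a'}$, and $V\cap X_i$ is independent for every other part. Hence
$$\sum_i\nu(V\cap X_i)\le gh.$$
Now consider the addition map from the external direct sum $\bigoplus_i\operatorname{span}(A|X_i)$ onto $\operatorname{span}(A)$. Its kernel has dimension $\sum_i r(X_i)-r(M)=s$. Its restriction to $\bigoplus_i\operatorname{span}(A|(V\cap X_i))$ has a kernel of dimension
$$\sum_i r(V\cap X_i)-r(V)=\nu(V)-\sum_i\nu(V\cap X_i).$$
This number is therefore at most $s$, and Claim 2 follows.

Divide the list of switches into consecutive blocks of $g$ switches, where the last block may be shorter. (If $L=0$, use one empty block.) There are at most $\lceil 2^{h+2}f/g\rceil$ blocks. To a block that leads from $U_a$ to $U_{a'}$, assign the face $P_V$, where $V=U_a\cup\dots\cup U_{a'}$.

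By Claim 2, each of these faces has dimension at most $s+gh$. The first contains $u$ and the last contains $v$. Two consecutive ones both contain some $P_{U_a}$, so, by Claim 1, they have a common vertex. Joining $u$, these common vertices, and $v$ by shortest paths within the successive faces gives the required walk. ∎

*Proof of Theorem 5.* The assumption on $\delta$ gives $h\ge h^\varepsilon\ge16k\ge16$. Note also that $1/\delta\le h$. Write $D$ for $D_P$.

Let $F$ be a face of dimension $j>2h$. Then $F$ is a copy of $P(A|X,b)$ for some $X$ with $\nu(X)=j$, and $M|X$ is $(k,\varepsilon)$-narrow. By Lemma 2, $X$ has a partition into sets of nullity at most $h$ with loss $s\le\delta j$. Let
$$g=\max\left(1,\lfloor\delta j/h\rfloor\right).$$
Then $g\ge\delta j/(2h)$ and $s+gh\le\max(2h,2\delta j)$.

The face $F$ has $f\le Cj$ facets. Using $1/\delta\le h$ and $h\ge16$, we get
$$\left\lceil 2^{h+2}f/g\right\rceil\le 2^{h+3}Ch/\delta+1\le 2^{h+4}h^2C\le 4^hC .$$
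By Lemma 4, the diameter of $F$ is at most $4^hC\cdot D(\max(2h,2\delta j))$. Faces of dimension at most $2h$ have diameter at most $D(2h)$. Therefore, for every real $j\ge 0$,
$$D(j)\le 4^hC\cdot D(\max(2h,2\delta j)). \tag{4}$$

Start with $j=d$ and apply (4) a total of $\lceil\log d/\log(1/(2\delta))\rceil$ times. This gives
$$D(d)\le (4^hC)^{\,1+\log d/\log(1/(2\delta))}\,D(2h).$$
Finally, by Larman's bound, $D(2h)\le 2^{2h-1}\cdot 2hC\le(4^hC)^2$. ∎

*Proof of Theorems 2 and 3.* Every face has at most $n$ facets. So we can take $C=n$ and $h=\lceil\log n\rceil$, in which case $4^hC\le4n^3$.

For Theorem 2 we have $\varepsilon=1$. Then $\delta=4k/h\le1/4$ and $1/(2\delta)\ge(\log n)/(8k)\ge 2$, and Theorem 5 gives the stated bound.

For Theorem 3, when $n$ is large in terms of $k$ and $\varepsilon$ we have $\delta\le 1/4$ and $\log(1/(2\delta))\ge\frac\varepsilon2\log\log n$. Again Theorem 5 applies. ∎

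## 5 Excluding a Line

In this section we prove Theorem 4 by finding a better value of $C$. A *point* of a matroid is a flat of rank one. Kung [12] proved that, for $l\ge4$, a matroid of rank $r$ with no $U_{2,l}$-minor has at most
$$\frac{(l-2)^r-1}{l-3}\le l^r$$
points. Let $h_0=\lceil(16k/\varepsilon)^{1/\varepsilon}\rceil$.

**Lemma 5.** *If $M$ is $(k,\varepsilon)$-narrow and has no $U^*_{2,l}$-minor, where $l\ge 4$, then $M^*$ has at most $2l^{h_0}\nu(M)$ points.*

*Proof.* We split sets as in Lemma 2, but we measure them by the rank function $r^*$ of $M^*$.

Suppose that a part $X$ has $r^*(X)=j>h_0$. The minor $N=M/(E-X)$ satisfies $N^*=M^*|X$. So $N$ has nullity $j$ and branch-width at most $kj^{1-\varepsilon}\le j/8$. Split $X$ into the sets $Y$ and $Z$ given by Lemma 1 for $N$. We have $r^*(Y)=j-\nu_N(Z)$ and $r^*(Z)=j-\nu_N(Y)$. Thus both sets have $r^*$-rank at most $3j/4$ and, by (1),
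$$r^*(Y)+r^*(Z)=j+\lambda_N(Y)-1\le j(1+kj^{-\varepsilon}).$$

Say that $X$ has level $i\ge0$ if $(4/3)^ih_0<r^*(X)\le(4/3)^{i+1}h_0$. Starting from the partition into one part, split all parts of the highest level, then all parts of the next level, and so on. Splitting the parts of level $i$ creates no new part of that level. It multiplies the sum of the $r^*$-ranks of all parts by at most $1+kh_0^{-\varepsilon}(3/4)^{i\varepsilon}$. By (2), the product of these factors is at most
$$\exp\left(\frac{4k}{\varepsilon h_0^{\varepsilon}}\right)\le e^{1/4}<2.$$

So the final partition has at most $2\nu(M)$ parts of positive $r^*$-rank, and each has $r^*$-rank at most $h_0$. Since $M^*$ has no $U_{2,l}$-minor, each of these parts meets at most $l^{h_0}$ points of $M^*$ in a non-loop. ∎

*Proof of Theorem 4.* Let $F=P_X$ be a face of dimension $j=\nu(X)\ge1$. The coordinate functions on the kernel of $A|X$ represent $(M|X)^*$. A loop of this matroid is constant on $F$ and defines no facet. The elements of one parallel class give inequalities with parallel bounding hyperplanes, so they define at most two facets. By Lemma 5, applied to $M|X$, the face $F$ has at most $4l^{h_0}j$ facets.

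Apply Theorem 5 with $C=4l^{h_0}$ and $h=\lceil h_0\log l\rceil$. Then
$$\delta\le\tfrac14(\log l)^{-\varepsilon}\quad\text{and}\quad 4^hC\le16\,l^{3h_0}\le l^{3h_0+2}.$$
So the diameter is at most
$$l^{\,(3h_0+2)\left(3+\log d/(\varepsilon\log\log l)\right)}.$$
Since $l^{\log d}=d^{\log l}$, this has the required form. ∎

## 6 Bounded Variables and Inequalities

Suppose that we add upper bounds $x\le w$ to $P(A,b)$ and introduce slack variables. The kernel of the new constraint matrix is $\{(x,-x):Ax=0\}$. So the new dual matroid is obtained from $M(A)^*$ by replacing each element with a parallel pair.

Each minor of the new dual matroid has a simplification that is isomorphic to a minor of $M(A)^*$. Adding loops and parallel elements preserves rank, and it does not raise the branch-width above the larger of 2 and its former value. Hence, if $M(A)$ is $(k,\varepsilon)$-narrow, the new matroid is $(\max(k,2),\varepsilon)$-narrow. Moreover, it has no $U^*_{2,l}$-minor unless $M(A)$ has one.

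**Corollary 1.** *Theorems 3 and 4 remain true for the polyhedron $\{x: Ax=b,\ 0\le x\le w\}$.*

Now consider a pointed polyhedron $Q=\{y: By\le c\}$ with $n$ inequalities. Let $N(B)$ be the row-matroid of $B$. Choose $A$ so that its kernel is the column-space of $B$. The map $y\mapsto c-By$ is an affine bijection from $Q$ to $P(A,Ac)$, and $M(A)=N(B)^*$.

Let $G(B)$ be the graph on the variables in which two variables are adjacent when they occur in a common inequality.

**Lemma 6.** *If $G(B)$ has tree-width $w$, then $N(B)$ has branch-width at most $w+2$.*

*Proof.* Take a tree-decomposition of $G(B)$ of width $w$. The variables of any one row form a clique, so they lie in a common bag. After duplicating bags, we may assume that the tree has maximum degree at most three and that each row has its own leaf, whose bag contains the variables of that row. Delete the branches that contain no such leaf, and suppress the vertices of degree two.

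Let $X$ be a set of rows displayed by the resulting tree. The variables that occur both in $X$ and in its complement lie in one bag. A vector spanned both by $X$ and by its complement is supported on these variables. Hence $\lambda_{N(B)}(X)-1\le w+1$. ∎

**Corollary 2.** *Let $Q=\{y:By\le c\}$ be a pointed polyhedron with $n$ inequalities. Then $Q$ has diameter $n^{O(\log n/\log\log n)}$ in each of the following cases:*

(a) *$G(B)$ has constant tree-width;*

(b) *each row of $B$ has at most two non-zero entries and $G(B)$ has no $K_t$-minor, where $t$ is constant.*

*Proof.* Case (a) follows from Lemma 6 and Theorem 3.

For (b), let $\mathcal N$ be the class of row-matroids of all matrices that satisfy the conditions in (b). This class is closed under deletion. Contracting a non-zero row amounts to using it to eliminate one of its variables. This leaves at most two non-zero entries in each row and replaces the graph by a minor. So $\mathcal N$ is minor-closed.

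Let $N(B')\in\mathcal N$ have rank $r\ge1$. Rows that form a forest in $G(B')$ are linearly independent. So each component of $G(B')$ has at most $r+1\le 2r$ vertices. Alon, Seymour, and Thomas [1] proved that a graph with $p$ vertices and no $K_t$-minor has tree-width at most $t^{3/2}p^{1/2}$. By Lemma 6, $N(B')$ has branch-width at most $k\sqrt r$, where $k=\sqrt2\,t^{3/2}+2$.

Therefore $N(B)^*$ is $(k,\frac12)$-narrow, and Theorem 3 applies. ∎
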